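\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\average}[1]{\lbrace\!\!\lbrace#1\rbrace\!\!\rbrace}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\Ti}{\mathcal{T}_i}
\newcommand{\dTi}{\partial\mathcal{T}_i}
\newcommand{\Ropt}{\mathcal{R}}
\newcommand{\Hopt}{\mathcal{H}}
\newcommand{\nB}{\boldsymbol{n}}
\newcommand{\qB}{\boldsymbol{q}}
\newcommand{\wB}{\boldsymbol{w}}
\newcommand{\psiB}{\boldsymbol{\psi}}
\newcommand{\dn}{\partial_{\nB}}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title[A short convergence proof for OSM and IPH]{A short convergence
proof for an optimized Schwarz method for a hybridizable discontinuous
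Galerkin discretization with many subdomains}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Gander and Hajian estimated the contraction factor of an optimized
Schwarz method for the hybridizable interior penalty discretization of
$(\eta-\Delta)u=f$ in two dimensions, with many subdomains. Their proof
depends on trace and Poincar\'e--Friedrichs inequalities for broken
Sobolev spaces. We give a short proof in which one integration by parts
replaces both, and whose only quoted ingredient is the inverse trace
inequality for polynomials on a triangle. As in the original result,
the penalty parameter must be sufficiently large, the rate requires
$\eta>0$ if some subdomain is floating, and the estimate contains a
constant that depends on the shapes of the polygonal subdomains. The
same computation improves the estimate for large $\eta$, that is, for
small time steps, and yields a rate that had been observed numerically.
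\end{abstract}

\maketitle

\section{Introduction}

A backward Euler step of length $\tau$ for the heat equation on a
polygon $\Omega\subset\mathbb{R}^2$ requires the solution of
\begin{equation}\label{eq:pde}
  (\eta-\Delta)u=f\quad\text{in }\Omega,\qquad
  u=0\quad\text{on }\partial\Omega,
\end{equation}
with $\eta=\tau^{-1}$. The value $\eta=0$ gives the stationary problem.
We discretize \eqref{eq:pde} by the hybridizable interior penalty (IPH)
method and solve the resulting system by iterating over non-overlapping
subdomains.

Iterations of this kind with Robin transmission conditions go back to
Lions \cite{lions}. They are called optimized Schwarz methods (OSM) when
the Robin parameter is tuned for speed \cite{gander}. Rates for finite
element discretizations can be found in \cite{qin1,qin2}, and abstract
convergence theories in \cite{claeys,pechstein}. Gander and Hajian
analyzed an OSM for IPH, first for two subdomains \cite{GH15} and then
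for many \cite{GH18}. Their main theorem \cite[Theorem 3.4]{GH18} bounds
the contraction factor in terms of the mesh size, the polynomial degree,
the subdomain diameter and $\eta$. Its proof, the only one we know,
combines an energy identity of Lions type with local estimates taken
from earlier work: the coercivity of IPH, the broken trace inequality of
Feng and Karakashian \cite{feng}, and \cite[Lemma 3.6]{GH15}, which
relies in addition on Brenner's broken Poincar\'e--Friedrichs inequality
\cite{brenner}.

We keep the energy identity and replace the local estimates by two short
computations. First, we write the subdomain energy element by element,
in terms of the numerical trace $\hat u$. Coercivity and a bound for the
numerical flux then take one line each. Second, we integrate
$\hat u^2\,\qB\cdot\nB$ over all element boundaries, where $\qB$ is a
bounded vector field that leaves the subdomain through its interface.
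The interior edges cancel, and the divergence theorem bounds the
interface values by the energy. If the subdomain has an edge on
$\partial\Omega$, we can take $\dive\qB<0$, and this sign does the work
of the Poincar\'e--Friedrichs inequality. The field is given by an
explicit formula.

These devices have precedents. The elementwise form of IPH is standard
\cite{cockburn,lehrenfeld}. Integrating $\dive(u^2\qB)$ is the classical
way to prove trace inequalities \cite[Section 1.5.1]{grisvard}, see also
\cite{feng}, and fields whose divergence has a sign are used to prove
Hardy inequalities \cite{mitidieri}. Recent proofs of broken
Poincar\'e and trace inequalities use right inverses of the divergence
\cite{botti1,botti2} or Crouzeix--Raviart liftings \cite{yue}. Our
contribution is to observe that a single elementary field, applied to
$\hat u^2$, gives the interface bound that the OSM needs, so that none
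of these inequalities has to be established first.

Section \ref{sec:iph} describes the discretization and our assumptions,
namely connected polygonal subdomains and a large enough penalty.
Section \ref{sec:osm} contains the algorithm and the proof of the main
result, Theorem \ref{thm:main}. We display there a shape-dependent
constant that is left implicit in \cite{GH18}, and Remark
\ref{rem:const} shows that it cannot be omitted. Section
\ref{sec:refined} gives the improvement for small time steps. The field
$\qB$ is constructed in Appendix \ref{sec:app}.

\section{The IPH method}\label{sec:iph}

The method originates in \cite{ewing} and belongs to the family of
hybridizable methods of \cite{cockburn}. We use the formulation of
\cite{GH18}.

\subsection{Notation}
Let $\mathcal{T}_h$ be a shape-regular, quasi-uniform triangulation of
$\Omega$ with mesh size $h$, and let $\mathbb{P}^k$ denote the
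polynomials of degree at most $k$, where $k\ge1$. On an edge shared by
$K_1$ and $K_2$, with outward normals $\nB_1$ and $\nB_2$, we write
$\average{\cdot}$ for the mean of the two traces, and
\[
  \jump{u}:=u_1\nB_1+u_2\nB_2,\qquad
  \jump{\nabla u}:=\nabla u_1\cdot\nB_1+\nabla u_2\cdot\nB_2 .
\]
Gradients are taken elementwise, and $\norm{\cdot}_X$ is the $L^2$ norm
on $X$.

The penalty parameter is $\mu=\alpha k^2/h$. Throughout the paper,
$\alpha$ is so large that
\begin{equation}\label{eq:inv}
  \norm{v}_{\partial K}^2\le\frac{\mu}{4}\norm{v}_K^2,
  \qquad\forall v\in\mathbb{P}^k(K),\ K\in\mathcal{T}_h .
\end{equation}
For every edge $e$ of $K$ one has
$\norm{v}_e^2\le\frac12(k+1)(k+2)\,|e|\,|K|^{-1}\norm{v}_K^2$
\cite{warburton}. It is therefore enough that
$\alpha\ge12\max_K h|\partial K|/|K|$, a threshold that is bounded
independently of $h$ and $k$.

\subsection{Domain decomposition setting}
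We split $\Omega$ into $N_s\ge2$ non-overlapping connected open polygons
$\Omega_i$, each made of elements of $\mathcal{T}_h$. Let $H_i$ be the
diameter of $\Omega_i$ and $H:=\max_iH_i$. The edges common to
$\Omega_i$ and $\Omega_j$ form $\Gamma_{ij}$, and
$\Gamma_i:=\bigcup_{j\ne i}\Gamma_{ij}$. A subdomain is \emph{floating}
if it has no edge on $\partial\Omega$. Its \emph{shape} is the pair
$(\Omega_i,\Gamma_i)$ up to similarity.

We denote the elements of $\Omega_i$ by $\Ti$ and its interior edges by
$\mathcal{E}_i^0$. We abbreviate $\sum_{K\in\Ti}\int_{\partial K}$ by
$\int_{\dTi}$, with traces and outward normals taken from $K$. The
spaces $V_{h,i}$ and $\Lambda_i$ consist of the discontinuous piecewise
$\mathbb{P}^k$ functions on $\Ti$ and on the edges of $\Gamma_i$,
respectively.

The geometry enters the analysis only through the following lemma.

\begin{lemma}\label{lem:field}
There is a constant $Q\ge1$, depending only on the shapes of the
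subdomains, such that every $\Omega_i$ carries a piecewise affine vector
field $\qB$ with continuous normal components and
\begin{equation}\label{eq:field}
  |\qB|\le Q,\qquad \qB\cdot\nB=1\ \text{ on }\Gamma_i,\qquad
  H_i\dive\qB\le
  \begin{cases}
    Q&\text{if $\Omega_i$ is floating},\\
    -1&\text{otherwise}.
  \end{cases}
\end{equation}
\end{lemma}

The pieces on which $\qB$ is affine need not be related to $\Ti$. See
Appendix \ref{sec:app} for the formula, and for families of subdomains
on which $Q$ stays bounded.

\subsection{Hybridizable formulation}
For $u,v\in V_{h,i}$ and $\varphi\in\Lambda_i$ let
\begin{align*}
  a_i(u,v):={}&\int_{\Ti}(\eta uv+\nabla u\cdot\nabla v)
    +\int_{\partial\Omega_i}(\mu uv-v\,\dn u-u\,\dn v)\\
  &+\int_{\mathcal{E}_i^0}\Big(\frac{\mu}{2}\jump{u}\cdot\jump{v}
    -\frac{1}{2\mu}\jump{\nabla u}\jump{\nabla v}
    -\average{\nabla u}\cdot\jump{v}
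    -\average{\nabla v}\cdot\jump{u}\Big),\\
  a_{i\Gamma}(v,\varphi):={}&\int_{\Gamma_i}(\dn v-\mu v)\,\varphi,\\
  E_i(u,\varphi):={}&a_i(u,u)+2a_{i\Gamma}(u,\varphi)
    +\mu\norm{\varphi}_{\Gamma_i}^2 .
\end{align*}
With a pair $(u,\varphi)$ we associate the single-valued numerical trace
\[
  \hat u:=\varphi\ \text{ on }\Gamma_i,\qquad
  \hat u:=0\ \text{ on }\partial\Omega_i\setminus\Gamma_i,\qquad
  \hat u:=\average{u}-\frac{1}{2\mu}\jump{\nabla u}
  \ \text{ on }\mathcal{E}_i^0,
\]
and, on each element boundary, the mismatch and the numerical flux
\[
  \delta:=\hat u-u,\qquad \sigma:=\dn u+\mu\delta .
\]

\begin{lemma}\label{lem:energy}
For all $(u,\varphi)\in V_{h,i}\times\Lambda_i$ the energy
$E=E_i(u,\varphi)$ satisfies
\begin{align}
  \eta\norm{u}_{\Ti}^2+\tfrac12\norm{\nabla u}_{\Ti}^2
    +\tfrac{\mu}{2}\norm{\delta}_{\dTi}^2&\le E,\label{eq:coer}\\
  \norm{\sigma}_{\dTi}^2&\le\mu E.\label{eq:flux}
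\end{align}
\end{lemma}

\begin{proof}
We first check that
\begin{equation}\label{eq:elem}
  E=\eta\norm{u}_{\Ti}^2+\norm{\nabla u}_{\Ti}^2
    +\int_{\dTi}(2\delta\,\dn u+\mu\delta^2).
\end{equation}
On $\partial\Omega_i$ the integrands agree by inspection. On an interior
edge put $z:=u_1-u_2$ and $g_m:=\nabla u_m\cdot\nB_m$. Then
$\delta_{1,2}=\mp z/2-(g_1+g_2)/(2\mu)$, so
\[
  \sum_{m=1}^2(2\delta_mg_m+\mu\delta_m^2)
  =\frac{\mu}{2}z^2-\frac{1}{2\mu}(g_1+g_2)^2-(g_1-g_2)z,
\]
which is the corresponding integrand of $a_i(u,u)$.

By \eqref{eq:inv},
$\norm{\dn u}_{\dTi}^2\le\frac{\mu}{4}\norm{\nabla u}_{\Ti}^2$. Now
\eqref{eq:coer} follows from \eqref{eq:elem} and
$2|\delta\,\dn u|\le\frac{2}{\mu}(\dn u)^2+\frac{\mu}{2}\delta^2$, and
\eqref{eq:flux} follows from \eqref{eq:elem} and
$\sigma^2=(\dn u)^2+\mu(2\delta\,\dn u+\mu\delta^2)$.
\end{proof}

In particular $E_i\ge0$, with equality only if $u$ and $\hat u$ are one
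and the same constant. Hence $a_i(u,u)=E_i(u,0)$ is positive definite.
So is $\sum_iE_i$ when the interface variable is single-valued, because
$\Omega$ is connected and $\hat u=0$ on $\partial\Omega$. The IPH
approximation $(u_h,\lambda_h)$ is the unique minimizer of
$\sum_i\big(\frac12E_i(u_i,\lambda)-\int_{\Omega_i}fu_i\big)$ over
$u_i\in V_{h,i}$ and single-valued $\lambda$. Its equations are
\begin{equation}\label{eq:iph}
  a_i(u_h,v)+a_{i\Gamma}(v,\lambda_h)=\int_{\Omega_i}fv
  \quad\forall v\in V_{h,i},
  \qquad \sigma_i+\sigma_j=0\quad\text{on }\Gamma_{ij},
\end{equation}
where $\sigma_i$ is the flux of $(u_h,\lambda_h)$ in $\Omega_i$.

\section{Optimized Schwarz method for IPH}\label{sec:osm}

\subsection{Definition of OSM}
Each subdomain holds its own copy $\lambda_i$ of the interface variable.
The following iteration, with parameter $\gamma$, is
\cite[Algorithm 3.2]{GH18}.

\begin{algorithm}\label{algo}
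For $n=1,2,\dots$ and each $i$, compute
$(u_i^{(n)},\lambda_i^{(n)})\in V_{h,i}\times\Lambda_i$ from
\begin{equation}\label{eq:loc}
  a_i(u_i^{(n)},v)+a_{i\Gamma}(v,\lambda_i^{(n)})=\int_{\Omega_i}fv,
  \qquad\forall v\in V_{h,i},
\end{equation}
and, on each $\Gamma_{ij}$,
\begin{equation}\label{eq:trans}
  \gamma\lambda_i^{(n)}-\frac{1}{2\mu}(\mu-\partial_{\nB_i})u_i^{(n)}
  =-(1-\gamma)\lambda_j^{(n-1)}
   +\frac{1}{2\mu}(\mu-\partial_{\nB_j})u_j^{(n-1)} .
\end{equation}
\end{algorithm}

We take the initial guess to satisfy \eqref{eq:loc}. An arbitrary guess
has this property after one step.

For $\varphi_i\in\Lambda_i$, the discrete harmonic extension
$\Hopt_i(\varphi_i)\in V_{h,i}$ is the solution of \eqref{eq:loc} with
$f=0$ and interface datum $\varphi_i$. As in \cite{GH18}, errors are
measured by
\[
  \Ropt_i(\varphi_i):=\gamma\varphi_i
   -\frac{1}{2\mu}(\mu-\partial_{\nB_i})\Hopt_i(\varphi_i)\in\Lambda_i,
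  \qquad
  \norm{\Ropt(\varphi)}^2:=\sum_{i=1}^{N_s}
   \norm{\Ropt_i(\varphi_i)}_{\Gamma_i}^2 .
\]

\subsection{Analysis of OSM}

\begin{theorem}[Convergence estimate]\label{thm:main}
Assume \eqref{eq:inv} and let $\frac12<\gamma\le1$. Let $\eta\ge0$, with
$\eta>0$ if there is a floating subdomain. Then Algorithm \ref{algo} is
well-posed and converges to the IPH solution, and the errors
$\varphi_i^{(n)}:=\lambda_i^{(n)}-\lambda_h$ satisfy
\begin{equation}\label{eq:rho}
  \norm{\Ropt(\varphi^{(n)})}^2\le\rho\,\norm{\Ropt(\varphi^{(n-1)})}^2,
  \qquad
  \rho=1-\frac{c\,(2\gamma-1)}{\mu(2\gamma-1)^2C_*+1}.
\end{equation}
Here $c=2/(3Q^2)$ depends only on the shapes of the subdomains, and
\[
  C_*:=
  \begin{cases}
    H&\text{if no subdomain is floating},\\[2pt]
    \displaystyle\max\Big\{H,\ \max_{\Omega_i\ \mathrm{floating}}
      \frac{1}{H_i\eta}\Big\}&\text{otherwise}.
  \end{cases}
\]
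\end{theorem}

This is \cite[Theorem 3.4]{GH18}. There the diameters $H_i$ are
identified with $H$, and our maximum of $H$ and $1/(H\eta)$ appears as a
minimum of two quotients, written out at the end of the proof. The case
$\eta=0$ with floating subdomains, for which the formula gives no rate,
is treated in Remark \ref{rem:zero}. The optimized rates of
\cite[Corollary 3.5]{GH18} follow at once.

\begin{corollary}[Optimized contraction factor]\label{cor:opt}
In Theorem \ref{thm:main}, let $H_i\approx H\le1$ and $\eta=\tau^{-1}$,
and choose $\gamma=\frac12(1+\theta)$ with
\[
  \theta=\frac{\sqrt{hH}}{k}\ \text{ if }\tau=O(1),\quad
  \theta=\frac{\sqrt{h}}{k}\ \text{ if }\tau=O(H),\quad
  \theta=\frac1k\sqrt{\frac{h}{H}}\ \text{ if }\tau=O(H^2).
\]
Then $\rho\le1-c'\theta$, where $c'>0$ depends only on $Q$, $\alpha$ and
the constants implied in the hypotheses.
\end{corollary}

The main step is to control the interface values by the energy.

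\begin{lemma}\label{lem:trace}
With $\eta$ as in Theorem \ref{thm:main}, all
$(u,\varphi)\in V_{h,i}\times\Lambda_i$ satisfy
\begin{equation}\label{eq:trace}
  \norm{\varphi}_{\Gamma_i}^2\le
  \Big(6Q^2C_*+\frac{2Q}{\mu}\Big)E_i(u,\varphi).
\end{equation}
\end{lemma}

\begin{proof}
Write $E=E_i(u,\varphi)$ and take $\qB$ from Lemma \ref{lem:field}. The
integrals of $\hat u^2\qB\cdot\nB$ cancel on interior edges and vanish
on $\partial\Omega$. Using $\hat u^2=u^2+2u\delta+\delta^2$ and the
divergence theorem on each element, we get
\[
  \norm{\varphi}_{\Gamma_i}^2=\int_{\dTi}\hat u^2\,\qB\cdot\nB
  =\int_{\Ti}\big(u^2\dive\qB+2u\,\qB\cdot\nabla u\big)
   +\int_{\dTi}(2u\delta+\delta^2)\,\qB\cdot\nB .
\]
By \eqref{eq:inv}, $2\norm{u}_{\dTi}\le\sqrt\mu\,\norm{u}_{\Ti}$. By
\eqref{eq:coer}, $\norm{\delta}_{\dTi}^2\le2E/\mu$ and
$2\norm{\nabla u}_{\Ti}+\sqrt\mu\,\norm{\delta}_{\dTi}
\le\sqrt{10E}\le4\sqrt E$. The Cauchy--Schwarz inequality thus gives
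\begin{equation}\label{eq:key}
  \norm{\varphi}_{\Gamma_i}^2\le\int_{\Ti}u^2\dive\qB
   +4Q\norm{u}_{\Ti}\sqrt E+\frac{2Q}{\mu}E .
\end{equation}
The middle term is at most $H_i^{-1}\norm{u}_{\Ti}^2+4Q^2H_iE$, so
\[
  \norm{\varphi}_{\Gamma_i}^2\le
  \int_{\Ti}u^2\big(\dive\qB+H_i^{-1}\big)
  +\Big(4Q^2H_i+\frac{2Q}{\mu}\Big)E .
\]
If $\Omega_i$ is not floating, the integral is non-positive. If it is
floating, the integral is at most $(Q+1)E/(H_i\eta)\le2Q^2C_*E$, by
\eqref{eq:coer}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\theta:=2\gamma-1\in(0,1]$ and $p:=\theta\mu$. Multiplied by
$2\mu$, condition \eqref{eq:trans} becomes
\begin{equation}\label{eq:robin}
  p\lambda_i^{(n)}+\sigma_i^{(n)}=p\lambda_j^{(n-1)}-\sigma_j^{(n-1)}
  \qquad\text{on }\Gamma_{ij}.
\end{equation}
By \eqref{eq:iph} the IPH solution is a fixed point, so the errors obey
\eqref{eq:loc} and \eqref{eq:robin} with $f=0$.

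Given $\varphi_i\in\Lambda_i$, let $u_i=\Hopt_i(\varphi_i)$, and let
$\sigma_i$ and $E_i$ be the flux and the energy of $(u_i,\varphi_i)$.
Then $2\mu\Ropt_i(\varphi_i)=p\varphi_i+\sigma_i$. Since
$a_i(u_i,u_i)+a_{i\Gamma}(u_i,\varphi_i)=0$, we have
$\int_{\Gamma_i}\sigma_i\varphi_i
=a_{i\Gamma}(u_i,\varphi_i)+\mu\norm{\varphi_i}_{\Gamma_i}^2=E_i$, and
therefore
\begin{equation}\label{eq:pm}
  \norm{p\varphi_i\pm\sigma_i}_{\Gamma_i}^2
  =p^2\norm{\varphi_i}_{\Gamma_i}^2\pm2pE_i
   +\norm{\sigma_i}_{\Gamma_i}^2 .
\end{equation}
In particular
$\norm{\Ropt_i(\varphi_i)}_{\Gamma_i}\ge\frac{\theta}{2}
\norm{\varphi_i}_{\Gamma_i}$, so $\Ropt_i$ is invertible on $\Lambda_i$.
After $u_i^{(n)}$ is eliminated by \eqref{eq:loc}, a step of the
algorithm prescribes $\Ropt_i(\lambda_i^{(n)})$. The algorithm is
therefore well-posed.

Now take $\varphi=\varphi^{(n-1)}$. We square \eqref{eq:robin} for the
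errors, integrate over all $\Gamma_{ij}$ and use \eqref{eq:pm}:
\begin{equation}\label{eq:lions}
  \norm{\Ropt(\varphi^{(n)})}^2
  =\frac{1}{4\mu^2}\sum_j\norm{p\varphi_j-\sigma_j}_{\Gamma_j}^2
  =\norm{\Ropt(\varphi)}^2-\frac{\theta}{\mu}\sum_jE_j .
\end{equation}
On the other hand, \eqref{eq:trace} and \eqref{eq:flux} inserted into
\eqref{eq:pm} give
\[
  4\mu^2\norm{\Ropt_j(\varphi_j)}_{\Gamma_j}^2
  \le\mu\big(6Q^2\mu\theta^2C_*+2Q\theta^2+2\theta+1\big)E_j
  \le6Q^2\mu\,(\mu\theta^2C_*+1)E_j .
\]
Summing over $j$ and substituting into \eqref{eq:lions} proves
\eqref{eq:rho}. As $\rho<1$, the errors $\varphi_i^{(n)}$ and
$\Hopt_i(\varphi_i^{(n)})$ tend to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
We have $\theta\le1$ because $h\le H\le1$. In the three cases $C_*$ is
$O(H^{-1})$, $O(1)$ and $O(H)$, respectively, so
$\mu\theta^2C_*=O(\alpha)$ in each of them.
\end{proof}

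\begin{remark}[On the constant $c$]\label{rem:const}
The formula printed in \cite{GH18} has no factor $c$, since generic
constants are dropped in its derivation. Such a factor is necessary.
Let $\Omega_i$ be a floating square of diameter $H$, and let the initial
error be $1$ on $\Gamma_i$ and $0$ for the other subdomains. The
harmonic extension minimizes $E_i(\cdot,1)$, so
$E_i\le E_i(1,1)=\eta|\Omega_i|$. By \eqref{eq:pm} and \eqref{eq:lions},
\[
  1-\frac{\norm{\Ropt(\varphi^{(1)})}^2}{\norm{\Ropt(\varphi^{(0)})}^2}
  \le\frac{4\eta|\Omega_i|}{p\,|\Gamma_i|}=\frac{\eta H}{\sqrt2\,p}.
\]
If all subdomains have diameter $H$, then \eqref{eq:rho} gives
$1-\rho\sim c\,\eta H/p$ as $\eta\to0$. Hence $c\le1/\sqrt2$ in this
example.
\end{remark}

\begin{remark}[Floating subdomains with $\eta=0$]\label{rem:zero}
The algorithm is still well-posed and convergent in this case. Neither
well-posedness nor \eqref{eq:lions} used Lemma \ref{lem:trace}, and
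summing \eqref{eq:lions} over $n$ shows that the energies of the errors
tend to zero. Since the spaces are finite dimensional,
$\varphi_i^{(n)}\to0$ if $\Omega_i$ is not floating, and otherwise the
distance from $\varphi_i^{(n)}$ to the constants tends to zero. By
\eqref{eq:flux} and \eqref{eq:robin},
$\varphi_i^{(n)}-\varphi_j^{(n-1)}\to0$ on $\Gamma_{ij}$. Convergence to
zero thus passes from each subdomain to its neighbors, and so reaches
all of them.
\end{remark}

\subsection{A refined contraction factor for small time steps}
\label{sec:refined}
When $\eta$ is large, it is better to bound the middle term of
\eqref{eq:key} by the zeroth-order part of the energy.

\begin{theorem}\label{thm:refined}
Assume \eqref{eq:inv} and let $\frac12<\gamma\le1$. Let $\eta>0$, with
$\eta H_i^2\ge1$ for every floating subdomain. Then \eqref{eq:rho} holds
with $C_*$ replaced by $\eta^{-1/2}$.
\end{theorem}

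\begin{proof}
On every subdomain $\dive\qB\le Q\sqrt\eta$, and
$\norm{u}_{\Ti}^2\le E/\eta$ by \eqref{eq:coer}. The first two terms on
the right of \eqref{eq:key} therefore add up to at most
$5Q\eta^{-1/2}E$. So \eqref{eq:trace} holds with $\eta^{-1/2}$ in place
of $C_*$, and the proof of Theorem \ref{thm:main} applies unchanged.
\end{proof}

Fix the subdomains, $k$ and $\alpha$, and take $\gamma=1$. For small
$h$, Theorem \ref{thm:refined} gives $\rho\le1-c'\sqrt h$ if
$\eta=h^{-1}$ and $\rho\le1-c'$ if $\eta=h^{-2}$, with $c'>0$
independent of $h$. For $\eta\approx h^{-1}$, the two-subdomain
experiment in \cite[Section 4]{GH18} needs $41$, $60$, $83$ and $115$
iterations as $h$ is repeatedly halved. This matches the first bound.
The estimate proved in \cite{GH18} for that case is $1-O(h)$, and is
noted there not to be sharp.

\section{Conclusion}

For polygonal subdomains and a sufficiently large penalty, the
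contraction estimate of Gander and Hajian follows from the energy
identity \eqref{eq:lions}, the elementwise form \eqref{eq:elem} of the
energy, and one application of the divergence theorem. The resulting
inequality \eqref{eq:key} covers floating and non-floating subdomains
together. It also shows that $\sqrt\tau$ takes over the role of $H$ in
the contraction factor once $\tau\le\min_iH_i^2$.

\appendix

\section{Construction of the vector field}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:field}]
The conditions \eqref{eq:field} are invariant under similarities, so let
$H_i=1$. Fix a triangulation of the polygon $\Omega_i$, independent of
$\mathcal{T}_h$, in which $\Gamma_i$ is a union of sides. For a triangle
$T$ with a side $e$ and opposite vertex $x_e$, let
$\psiB_{T,e}:=(x-x_e)/(2|T|)$ on $T$ and $\psiB_{T,e}:=0$ elsewhere.
This is the Raviart--Thomas shape function \cite{raviart}. On $T$ its
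divergence is $1/|T|$, and its outward normal component is $1/|e|$ on
$e$ and zero on the other two sides. The field
\[
  \qB_0:=\sum_{e\subset\Gamma_i}|e|\,\psiB_{T(e),e},
\]
where $T(e)$ is the triangle containing $e$, has normal component $1$ on
$\Gamma_i$ and $0$ on all other sides. If $\Omega_i$ is floating, we
take $\qB:=\qB_0$.

Otherwise we join each triangle $T$ to $\partial\Omega$ by a chain of
distinct triangles $T=T_0,\dots,T_m$, in which $T_l$ and $T_{l+1}$ share
a side $e_l$, and $T_m$ has a side $e_m$ on $\partial\Omega$. The field
\[
  \wB_T:=-\psiB_{T_0,e_0}
   +\sum_{l=1}^m\big(\psiB_{T_l,e_{l-1}}-\psiB_{T_l,e_l}\big)
\]
carries a unit flux from $e_m$ to $T$. Its normal components are
continuous and vanish on $\Gamma_i$, and its divergence is $-1/|T|$ on
$T$ and zero elsewhere. Hence
\[
  \qB:=\qB_0+\sum_T|T|\,\big(1+\dive\qB_0|_T\big)\,\wB_T
\]
satisfies $\qB\cdot\nB=1$ on $\Gamma_i$ and $\dive\qB=-1$. In both cases
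we let $Q$ be the largest value of $|\qB|$ and $|\dive\qB|$ over all
rescaled subdomains.
\end{proof}

The formulas bound $Q$ in terms of the number of triangles per subdomain
and their smallest angle. Thus $Q$ is uniform when each subdomain is a
union of a bounded number of elements of a shape-regular coarse mesh,
however many subdomains there are.

\begin{remark}[Interfaces with many corners]
The following complement is not used above. The constant $Q$ can also be
taken uniform for uniformly Lipschitz subdomains, provided that
$|\partial\Omega_i\cap\partial\Omega|/H_i$ is bounded below for the
non-floating ones. Let $H_i=1$, and put $d:=|\Gamma_i|/|\Omega_i|$ if
$\Omega_i$ is floating and $d:=-1$ otherwise. The classical trace and
Poincar\'e inequalities for functions of bounded variation
\cite[Chapter 3]{ambrosio} bound the $L^1$ norms of $w$ minus its mean,
on $\partial\Omega_i$ and on $\Omega_i$, by a multiple of the total
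variation of $w$. For $w$ piecewise constant on $\Ti$ they give
\[
  \Big|\int_{\Gamma_i}w-d\int_{\Omega_i}w\Big|
  \le Q_0\sum_{e\not\subset\Gamma_i}\int_e|\jump{w}| ,
\]
with a uniform $Q_0$. Here $e$ runs over the edges of $\Ti$, and
$\jump{w}:=w\nB$ on $\partial\Omega$. Fix a unit normal $\nB_e$ on each
edge. By the Hahn--Banach theorem there are numbers $|q_e|\le Q_0$ such
that the expression inside the modulus on the left equals
$-\sum_{e\not\subset\Gamma_i}\int_eq_e\nB_e\cdot\jump{w}$ for all $w$.
Let $\qB$ be the lowest order Raviart--Thomas field on $\Ti$ with
$\qB\cdot\nB_e=q_e$ on these edges and $\qB\cdot\nB=1$ on $\Gamma_i$.
Taking for $w$ the indicator function of an element shows that
$\dive\qB=d$, and shape regularity bounds $|\qB|$ by a multiple of
$\max\{1,Q_0\}$.
\end{remark}

\end{document}
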